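\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\osc}{\operatorname{osc}}
\begin{document}

\title{Exact convergence rates for two classes of dense random probability matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Products of independent, identically distributed $D\times D$ probability matrices with positive entries approach matrices with equal rows at an exponential rate $\lambda$. I consider matrices with independent Dirichlet rows and positive parameters, assuming that each row sum of the parameters equals the corresponding column sum. When the parameters add up to one, I obtain a finite formula for $\lambda$ in every dimension. If all of them equal $1/D^2$, the entries are identically distributed, $\lambda$ is an algebraic multiple of $\pi$, and $D\lambda\to2.024\ldots$ as $D\to\infty$. For an open set of parameters with total $\sigma$, the same method gives the exact exponential rate of the moment of order $1-\sigma$. I also solve the uniform $3\times3$ ensemble. There the moment of order $s>-1$ of the difference between two entries in a column is comparable to $[192/((s+2)(s+4)^2(s+6))]^n$ after $n$ steps. The logarithm of this difference is asymptotically Gaussian, with mean $-7n/6$ and variance $29n/72$.
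\end{abstract}

\maketitle

\noindent{\bf Key words:} random probability matrix, Lyapunov exponent, Dirichlet distribution, exact solution

\bigskip

Products of random matrices govern transport in disordered media, repeated averaging in networks, and Markov chains in fluctuating environments. Their Lyapunov exponents exist under weak assumptions \cite{fk,os}, but are seldom computable. Most exact values concern rotationally invariant ensembles \cite{cn} or special $2\times2$ matrices, such as those of Ref.~\cite{mtw}.

A probability matrix has nonnegative entries, and each of its rows sums to one. For independent copies $T_1,T_2,\ldots$ of a random probability matrix $T$, write
\[
A(n)=T_n\cdots T_1,\qquad B(n)=T_1\cdots T_n .
\]
Wang \cite{wang} considered matrices with identically distributed entries and argued that the rows of both products merge like $e^{-\lambda n}$. For $D=2$ and uniform entries he found $\lambda=3/2$ and, with Derrida, the limiting density $6a(1-a)$. For larger $D$ he estimated $\lambda$ by simulation.

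The limit is now well understood. Call $T$ a \emph{Dirichlet matrix} with parameters $\alpha_{ij}>0$ if its rows are independent and row $i$ has density proportional to $\prod_jT(ij)^{\alpha_{ij}-1}$ on the simplex. Call it \emph{balanced} if
\begin{equation}\label{balance}
\sum_j\alpha_{ij}=\sum_j\alpha_{ji}=:w_i\qquad(i=1,\ldots,D),
\end{equation}
and let $\sigma=\sum_iw_i$ be its \emph{total weight}. Extending work of Van Assche \cite{va}, Chamayou and Letac \cite{cl} proved that in the balanced case $A(n)$ converges almost surely, and that the common row of the limit is Dirichlet with parameters $(w_1,\ldots,w_D)$. McKinlay \cite{mck} characterized all ensembles with a Dirichlet limit.

Much less is known about the rate, although it also controls the shrinking of nested random simplices \cite{ls} and the mixing of certain Markov chains on partitions \cite{crane}. The closest work concerns triangles. Mannion \cite{man90,man93} studied the invariant shape distribution and the Lyapunov exponent for the uniform $3\times3$ ensemble. Volkov \cite{vol} and Nguyen and Volkov \cite{nv} treated matrices with two nonzero entries per row, with exact rates for $D=3$. Innocentini and Novaes \cite{in} investigated Dirichlet products, in part numerically. Apart from ensembles to which the rotational argument of Ref.~\cite{cn} applies, I know of no exact value of $\lambda$ for independent rows with positive entries when $D\ge4$.

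In this paper I compute $\lambda$ for every balanced Dirichlet matrix of total weight one, in every dimension. Proposition 1 gives the formula, and Proposition 2 specializes it to identically distributed entries, as in Wang's setting. Proposition 3 extends his solution of the uniform ensemble from $D=2$ to $D=3$, including the moments and the fluctuations.

For $y\in\mathbb R^D$ put $\osc(y)=\max_jy_j-\min_jy_j$. Fix indices $i\ne j$ and $k$, and let $\delta_n$ be the absolute difference between the entries $(i,k)$ and $(j,k)$ of either $A(n)$ or $B(n)$. Constants in $O(\cdot)$, and in the two-sided comparison $\asymp$, never depend on $n$ or $y$.

For $S\subset\{1,\ldots,D\}$ write $\alpha_i(S)=\sum_{j\in S}\alpha_{ij}$ and $w(S)=\sum_{j\in S}w_j$. The empty set and the full set are called \emph{trivial}, and the other sets \emph{proper}. When all $w_i<1$, define
\begin{align}
Q(S,S')&=\prod_{i\in S'}\frac{\sin\pi\alpha_i(S)}{\sin\pi w_i}\;
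\prod_{i\notin S'}\frac{\sin\pi\alpha_i(S^c)}{\sin\pi w_i},\label{Q}\\
g(S)&=\prod_{i=1}^D\frac{\sin\pi\alpha_i(S)+\sin\pi\alpha_i(S^c)}{\sin\pi w_i}-1 .\label{g}
\end{align}
The restriction $Q^\circ$ of $Q$ to proper sets has positive entries. Let $\rho$ be its Perron eigenvalue and $\ell$ a positive left eigenvector.

\medskip
{\bf Proposition 1:} Let $T$ be a balanced Dirichlet matrix with $D\ge2$. Assume that $\sigma-w_i<1$ for every $i$, which implies that all $w_i<1$.

(a) For every nonconstant $y$,
\begin{equation}\label{moment}
\E\,\osc(A(n)y)^{1-\sigma}\asymp\rho^n\osc(y)^{1-\sigma}.
\end{equation}

(b) Suppose that $\sigma=1$, so that the assumption holds automatically. Then $\rho=1$, and
\begin{equation}\label{rate}
\E\ln\delta_n=-n\lambda+O(1),\qquad \frac1n\ln\delta_n\to-\lambda\quad\text{almost surely},
\end{equation}
where, with sums over proper sets,
\begin{equation}\label{lambda}
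\lambda=\frac\pi2\,\frac{\sum_S\ell(S)\,g(S)}{\sum_S\ell(S)\sin\pi w(S)}>0 .
\end{equation}
Equation (\ref{rate}) also holds with $\delta_n$ replaced by the distance from $A(n)$ to its limit. If the $\alpha_{ij}$ are rational, then $\lambda/\pi$ is algebraic.
\medskip

It is useful to see first what this says for $D=2$ and $\alpha_{ij}=\alpha<1/2$. All four entries of $Q^\circ$ equal $1/(4\cos^2\pi\alpha)$, so $\rho=1/(2\cos^2\pi\alpha)$. At $\alpha=1/4$ we have $g=1$ on proper sets, and (\ref{lambda}) gives $\lambda=\pi/2$.

Both values can be checked independently. Each step multiplies $y_1-y_2$ by $x_1-x_2$, where $x_1,x_2$ are independent Beta$(\alpha,\alpha)$ variables. Selberg's integral \cite{sel} gives
\[
\E|x_1-x_2|^s=\frac{\Gamma(2\alpha)^2\,\Gamma(\alpha+s/2)^2\,\Gamma(1+s)}
{\Gamma(\alpha)^2\,\Gamma(2\alpha+s/2)\,\Gamma(2\alpha+s)\,\Gamma(1+s/2)} .
\]
At $s=1-4\alpha$, the duplication and reflection formulas reduce this to $1/(2\cos^2\pi\alpha)$. For $\alpha=1/4$, its derivative at $s=0$ is $\psi(\frac14)-\frac32\psi(\frac12)+\frac12\psi(1)=-\pi/2$, where $\psi=\Gamma'/\Gamma$.

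For $D>2$ the contraction in one step depends on the direction of $y$. The proof avoids the stationary law of that direction by finding a finite-dimensional space of functions preserved by averaging over $T$.

Begin with a single row. Let $p$ be Dirichlet with parameters $\alpha_1,\ldots,\alpha_D$ and $w=\sum_j\alpha_j<1$. I use the classical identity
\begin{equation}\label{MK}
\E\,(p\cdot\zeta)^{-w}=\prod_j\zeta_j^{-\alpha_j}\qquad(\operatorname{Re}\zeta_j>0),
\end{equation}
with principal powers. This identity and its boundary values underlie the theory of Dirichlet means of Cifarelli and Regazzini \cite{cr}.

Let $z\in\mathbb R^D$ have no zero coordinate, and set $S=\{j:z_j>0\}$ and $\alpha(S)=\sum_{j\in S}\alpha_j$. Apply (\ref{MK}) with $\zeta_j=\epsilon+\ii z_j$. For real $t$,
\[
\operatorname{Re}(\epsilon+\ii t)^{-w}\ge\cos(\pi w/2)\,|\epsilon+\ii t|^{-w},
\]
so monotone convergence shows that $\E|p\cdot z|^{-w}<\infty$. Put $m_\pm=\E[\,|p\cdot z|^{-w};\ \pm p\cdot z>0]$. Dominated convergence as $\epsilon\downarrow0$ now gives
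\[
m_++e^{\ii\pi w}m_-=e^{\ii\pi\alpha(S^c)}\prod_j|z_j|^{-\alpha_j}.
\]
Solving for the two real unknowns, we get
\begin{equation}\label{row}
m_+=\frac{\sin\pi\alpha(S)}{\sin\pi w}\prod_j|z_j|^{-\alpha_j},\qquad
m_-=\frac{\sin\pi\alpha(S^c)}{\sin\pi w}\prod_j|z_j|^{-\alpha_j}.
\end{equation}

For a real function $f$ on subsets and a real $u\notin\{y_1,\ldots,y_D\}$, define
\[
H_f(y,u)=f(\{j:y_j>u\})\prod_j|y_j-u|^{-w_j}.
\]
Apply (\ref{row}) to each row of $T$, with $z_j=y_j-u$. The rows are independent, and the total exponent of $|y_j-u|$ is $-\sum_i\alpha_{ij}=-w_j$ by (\ref{balance}). Hence
\begin{equation}\label{closure}
\E\,H_f(Ty,u)=H_{Qf}(y,u).
\end{equation}
Note that $(Qf)(S)=f(S)$ for trivial $S$. Also, $Ty$ is almost surely nonconstant if $y$ is nonconstant.

Next I claim that
\begin{equation}\label{compare}
\int_{\min y}^{\max y}\prod_j|y_j-u|^{-w_j}\,du\asymp\osc(y)^{1-\sigma}.
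\end{equation}
By translation and scaling, assume that $\min y=y_{j_0}=0$ and $\max y=y_{j_1}=1$. The integrand is at least $1$. For $0<u\le1/2$ it is at most
\[
2\sum_{j\ne j_1}|y_j-u|^{-(\sigma-w_{j_1})},
\]
whose integral is bounded uniformly in $y$ because $\sigma-w_{j_1}<1$. On $[1/2,1)$ use $j_0$ in place of $j_1$. This proves (\ref{compare}), also when some coordinates coincide.

Let $r$ be a positive right Perron vector of $Q^\circ$, extended by zero on the trivial sets. Then $Qr=\rho r$. Put $I(y)=\int_{\mathbb R}H_r(y,u)\,du$. Equation (\ref{closure}) and Tonelli's theorem give $\E I(A(n)y)=\rho^nI(y)$, while (\ref{compare}) gives $I(y)\asymp\osc(y)^{1-\sigma}$. Part (a) follows.

Now let $\sigma=1$ and $\varphi(S)=\sin\pi w(S)$. The identity $e^{\ii\theta}\sin x+\sin(\theta-x)=e^{\ii x}\sin\theta$, together with (\ref{balance}), shows that
\[
\sum_{S'}Q(S,S')\,e^{\ii\pi w(S')}=\prod_ie^{\ii\pi\alpha_i(S)}=e^{\ii\pi w(S)} .
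\]
Thus $Q\varphi=\varphi$. Since $\varphi$ vanishes on the trivial sets and is positive on the others, $\rho=1$. Moreover, for nonconstant $y$,
\begin{equation}\label{pi}
\int_{\mathbb R}H_\varphi(y,u)\,du=\pi .
\end{equation}
Indeed, $\prod_j(y_j-\zeta)^{-w_j}$ is analytic for $\operatorname{Im}\zeta>0$ and equals $-1/\zeta+O(|\zeta|^{-2})$ at infinity. Its singularities on the real axis have order less than one, and the imaginary part of its boundary value is $H_\varphi(y,u)$. Cauchy's theorem on a large half-disc yields (\ref{pi}).

By (\ref{Q}) and (\ref{g}), $Q1=1+g$. The function $g$ vanishes on the trivial sets. It is positive on proper sets because $\sin x+\sin x'>\sin(x+x')$ for $x,x'>0$ with $x+x'<\pi$. Set
\[
c=\frac{\sum_S\ell(S)g(S)}{\sum_S\ell(S)\varphi(S)}>0 .
\]
The Perron eigenvalue is simple, so the range of $Q^\circ-1$ is the annihilator of $\ell$. We can therefore solve $(Q^\circ-1)f^\circ=c\varphi-g$. Extend $f^\circ$ by zero on the trivial sets and put $f=1+f^\circ$. Then
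\begin{equation}\label{jordan}
Qf=f+c\varphi,\qquad f=1\text{ on the trivial sets}.
\end{equation}

For large $|u|$ we have $H_f(y,u)=|u|^{-1}+O(u^{-2})$, uniformly for bounded $y$. So for nonconstant $y$ we may define
\[
\Psi(y)=\lim_{R\to\infty}\left[\ln R-\frac12\int_{-R}^RH_f(y,u)\,du\right].
\]
A change of variables shows that $\Psi$ is unchanged when a constant is added to all coordinates, and that $\Psi(ty)=\Psi(y)+\ln t$ for $t>0$.

The function $\Psi$ is bounded on the vectors with $y_{j_0}=\min y=0$ and $y_{j_1}=\max y=1$. On $[0,1]$ use (\ref{compare}). For $u>1$ use
\[
u^{-1}\le H_f(y,u)\le u^{-w_{j_0}}(u-1)^{w_{j_0}-1},
\]
and for $u<0$ use the reflected bound. Consequently
\begin{equation}\label{psiosc}
\Psi(y)=\ln\osc(y)+O(1).
\end{equation}

Integrate (\ref{closure}) over $[-R,R]$ and insert (\ref{pi}) and (\ref{jordan}). Fubini's theorem applies, since (\ref{closure}) also holds for $|f|$. The limit $R\to\infty$ passes through the expectation because the coordinates of $Ty$ lie in $[\min y,\max y]$, which makes the tail error uniform in $T$. The result is the exact identity
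\begin{equation}\label{poisson}
\E\,\Psi(Ty)=\Psi(y)-\frac{\pi c}2=\Psi(y)-\lambda .
\end{equation}
Thus $M_n=\Psi(A(n)y)+n\lambda$ is a martingale.

To pass to individual entries and to almost sure convergence, we need a small-ball estimate. Normalize $y$ as above and let $p$ be a row of $T$. Put $m=p_{j_0}+p_{j_1}$ and $\beta=p_{j_1}/m$. Then $\beta$ is a Beta variable independent of $m$ and of the other coordinates of $p$, and $p\cdot y=m\beta+\sum_{j\ne j_0,j_1}p_jy_j$. The variable $m$ is a Beta variable as well, or equals $1$ if $D=2$. Distinguishing the cases $m\le\sqrt\epsilon$ and $m>\sqrt\epsilon$, we find constants $C,\kappa>0$ with
\[
\sup_t\Prob(|p\cdot y-t|\le\epsilon)\le C\epsilon^\kappa .
\]
Conditioning on row $j$ now gives, for every nonconstant $y$,
\[
\Prob\big(|(Ty)_i-(Ty)_j|\le\epsilon\osc(y)\big)\le C\epsilon^\kappa .
\]
Also $|(Ty)_i-(Ty)_j|\le\osc(Ty)\le\osc(y)$. Hence the logarithms of these three quantities differ by variables whose fourth moments are bounded uniformly in $y$.

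By (\ref{psiosc}), the increments of $M_n$ have bounded fourth moments, and Burkholder's inequality gives $\E(M_n-M_0)^4=O(n^2)$. Take $y=e_k$, the $k$th unit vector. For the left product we obtain
\[
\E\ln\delta_n=-n\lambda+O(1),\qquad \E(\ln\delta_n+n\lambda)^4=O(n^2).
\]
These estimates hold for the right product too, since $A(n)$ and $B(n)$ have the same law. The Borel--Cantelli lemma proves (\ref{rate}) for both.

The same estimates hold for $\osc(A(n)e_k)$. Every entry in column $k$ of the limit lies between the smallest and largest entries in column $k$ of $A(n)$. So the distance to the limit is comparable to $\max_k\osc(A(n)e_k)$, and it satisfies (\ref{rate}). Finally, rational parameters make $Q^\circ$, $g$ and $\varphi$ algebraic. The vector $\ell$ spans the left null space of $Q^\circ-1$, so it can be chosen algebraic. This completes the proof of Proposition 1.

The special role of $\sigma=1$ has a simple explanation. The function $I$ is homogeneous of degree $1-\sigma$, and at degree zero it acquires the logarithmic partner $\Psi$. In matrix terms, this partner is the Jordan chain (\ref{jordan}).

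With equal parameters, only the size of $S$ matters.

\medskip
{\bf Proposition 2:} Let $\alpha_{ij}=1/D^2$ for all $i,j$, so that the rows of $T$ are independent and all its entries have the same distribution. Put
\[
s_N=\frac{\sin(\pi N/D^2)}{\sin(\pi/D)},\qquad
q(N,M)=\binom DMs_N^M\,s_{D-N}^{D-M}.
\]
The equations $\sum_{N=1}^{D-1}\ell_Nq(N,M)=\ell_M$, for $1\le M\le D-1$, have a positive solution that is unique up to scale. The rate in (\ref{rate}) is
\begin{equation}\label{lambdaD}
\lambda_D=\frac\pi2\,
\frac{\sum_{N=1}^{D-1}\ell_N\big[(s_N+s_{D-N})^D-1\big]}
{\sum_{N=1}^{D-1}\ell_N\sin(\pi N/D)} .
\end{equation}
It is an algebraic multiple of $\pi$, and
\begin{equation}\label{limit}
\lim_{D\to\infty}D\lambda_D=\frac{\pi^2}{2}\left(\int_0^{2\pi}\frac{1-\cos t}{t}\,dt\right)^{-1}=2.024\ldots
\end{equation}
\medskip

Formula (\ref{lambdaD}) follows from Proposition 1 on setting $\ell_N=\sum_{|S|=N}\ell(S)$. Uniqueness follows from the Perron--Frobenius theorem.

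To prove (\ref{limit}), write $x=N/D$ and $\theta=\pi/D$. The estimates below are uniform in $N$. The function $\sin\theta x-x\sin\theta$ vanishes at $x=0,1$ and has second derivative $O(\theta^3)$. Hence $s_N=x+O(x(1-x)D^{-2})$. Also
\[
s_N+s_{D-N}=1+\frac{2\sin(\theta x/2)\sin(\theta(1-x)/2)}{\cos(\theta/2)} .
\]
It follows that
\begin{align*}
g_N&:=(s_N+s_{D-N})^D-1=\frac{\pi^2x(1-x)}{2D}\big(1+O(D^{-1})\big),\\
p_N&:=\frac{s_N}{s_N+s_{D-N}}=x+O\big(x(1-x)D^{-2}\big).
\end{align*}

On $\{0,\ldots,D\}$, the row $q(N,\cdot)$ is $1+g_N$ times the law of a binomial variable $X$ with parameters $D$ and $p_N$. The variable $X/D-p_N$ has second moment $p_N(1-p_N)/D$ and fourth moment at most $p_N(1-p_N)/D^2$. By the Cauchy--Schwarz inequality, its third absolute moment is $O(x(1-x)D^{-3/2})$. For smooth $F$ with $F(0)=F(1)=0$, Taylor's formula therefore gives
\begin{equation}\label{taylor}
\sum_{M=1}^{D-1}q(N,M)F(M/D)-F(x)=\frac{x(1-x)}{2D}\big[F''(x)+\pi^2F(x)+O(D^{-1/2})\big].
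\end{equation}

Let $\mu_D$ be the probability measure on $[0,1]$ whose mass at $x=N/D$ is proportional to $\ell_Nx(1-x)$. The left side of (\ref{taylor}) sums to zero against $\ell_N$. So every weak limit point $\mu$ of $\mu_D$ satisfies $\int(F''+\pi^2F)\,d\mu=0$.

Every smooth $G$ with $\int_0^1G(x)\sin\pi x\,dx=0$ is of the form $F''+\pi^2F$ with $F(0)=F(1)=0$: take $F(x)=\pi^{-1}\int_0^x\sin\pi(x-t)\,G(t)\,dt$. Therefore $\mu(dx)=\frac\pi2\sin\pi x\,dx$, and $\mu_D$ converges to this measure. Since $\sin\pi x/(x(1-x))$ extends continuously to $[0,1]$, equation (\ref{lambdaD}) gives
\[
D\lambda_D=\frac{\pi^3}4\big(1+O(D^{-1})\big)\left(\int\frac{\sin\pi x}{x(1-x)}\,d\mu_D\right)^{-1}
\longrightarrow\frac{\pi^2}2\left(\int_0^1\frac{\sin^2\pi x}{x(1-x)}\,dx\right)^{-1}.
\]
The last integral equals $2\int_0^1x^{-1}\sin^2\pi x\,dx$, which is the integral in (\ref{limit}). This proves Proposition 2.

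I turn to the uniform ensemble, $\alpha_{ij}=1$, which is outside the range of Proposition 1. For $D=2$, the difference $\delta_n$ is a product of independent scalars. For $D=3$ such a factorization survives if the product of matrices is applied to a suitable random vector. The form of the answer was suggested by the explicitly known lowest level of the three-site $SL(2)$ spin chain \cite{bdm}, but the proof uses nothing from that theory. In view of Mannion's work \cite{man90,man93}, I claim no priority for the value of $\lambda$ alone in this case.

\medskip
{\bf Proposition 3:} Let $T$ be uniformly distributed on the set of $3\times3$ probability matrices. Let $Y$ have three independent coordinates with density $\frac2\pi\sqrt{1-y^2}$ on $[-1,1]$. Let $R_1,R_2,\ldots$ be copies of
\[
R=U_1^{1/2}U_2^{1/4}U_3^{1/4}U_4^{1/6},
\]
where the $U$'s are independent and uniform on $[0,1]$. Take $Y$, the $R$'s and the $T$'s to be mutually independent. For every $n$ and every row vector $b$ whose coordinates sum to zero,
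\begin{equation}\label{factor}
b\,A(n)\,Y\ \overset{\rm law}{=}\ R_1\cdots R_n\;bY .
\end{equation}
Consequently (\ref{rate}) holds with $\lambda=7/6$. For each $s>-1$,
\begin{equation}\label{Lambda}
\E\,\delta_n^{\,s}\asymp\Lambda(s)^n,\qquad \Lambda(s)=\E R^s=\frac{192}{(s+2)(s+4)^2(s+6)} .
\end{equation}
Moreover, $(\ln\delta_n+7n/6)/\sqrt n$ converges in law to a centered Gaussian variable of variance $29/72$.
\medskip

For an integer $s\ge0$, let $\mathcal P_s$ be the space of symmetric polynomials in $y_1,y_2,y_3$ that are homogeneous of degree $s$ and invariant under adding a constant to all coordinates. With $\Delta=\prod_{i<j}(y_i-y_j)$, the operators
\[
Kf(y)=\E f(Ty),\qquad Lf=-\tfrac1{48}\,\partial_1^2\partial_2^2\partial_3^2\,(\Delta^2f)
\]
map $\mathcal P_s$ into itself.

They are inverse to each other. For a uniform row $p$ and distinct $y_j$, the Hermite--Genocchi formula for divided differences reads
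\[
\E F''(p\cdot y)=2\sum_j\frac{F(y_j)}{\prod_{k\ne j}(y_j-y_k)} .
\]
Apply it to each of the three variables of $\Delta^2f$. Of the $27$ resulting terms, only the six with distinct arguments are nonzero. Each of these equals $8\Delta^2f/(-\Delta^2)=-8f$. Hence $KLf=f$, and $LK=1$ as well because $\mathcal P_s$ has finite dimension.

The main step is to show that
\begin{equation}\label{eigen}
\E\,Lf(Y)=\Lambda(s)^{-1}\,\E f(Y)\qquad(f\in\mathcal P_s).
\end{equation}
For $u<v$ put $h=v-u$. Let $\omega(y)=\sqrt{(y-u)(y-v)}$ be the branch on $\mathbb C\setminus[u,v]$ that is asymptotic to $y$ at infinity. Set
\[
G=h^{-3/2}\,\omega(y_1)\omega(y_2)\omega(y_3),\qquad
\langle F\rangle=\frac1{(2\pi\ii)^3}\oint\!\!\oint\!\!\oint F\,dy_1\,dy_2\,dy_3,
\]
where the contours are large circles. Shrinking the contours to the cut gives
\begin{equation}\label{cut}
\langle fG\rangle=-2^{-s-9}\,h^{s+9/2}\,\E f(Y)\qquad(f\in\mathcal P_s).
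\end{equation}
Since $\omega''=-h^2/(4\omega^3)$, integration by parts gives
\begin{equation}\label{parts}
\langle(Lf)G\rangle=\frac1{3072}\langle f\,\Theta\,G\rangle,\qquad
\Theta=\frac{h^6\Delta^2}{\prod_j\omega(y_j)^4}.
\end{equation}

I claim that the operator $\mathcal C=h^2\partial_u\partial_v$ satisfies
\begin{equation}\label{casimir}
\Theta\,G=(4\mathcal C+15)(4\mathcal C-1)\,G .
\end{equation}
To verify this, put
\[
z_j=\frac{y_j-u}{v-y_j},\qquad P_k=\sum_jz_j^k,\qquad J=P_1P_{-1},\qquad
Z=\frac{E_1^3}{E_3}+\frac{E_2^3}{E_3^2},
\]
where $E_1,E_2,E_3$ are the elementary symmetric polynomials of the $z_j$. We have $z_i-z_j=h(y_i-y_j)/((v-y_i)(v-y_j))$. The formula for the discriminant of a cubic then gives
\begin{equation}\label{disc}
\Theta=E_3^{-2}\prod_{i<j}(z_i-z_j)^2=J^2+18J-27-4Z .
\end{equation}
Write $\mathcal U=h\partial_u$ and $\mathcal V=h\partial_v$, so that $\mathcal C=(\mathcal U+1)\mathcal V$. Direct differentiation yields
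\[
\mathcal Uz_j=-(1+z_j),\quad \mathcal Vz_j=-z_j(1+z_j),\quad
\mathcal UG=-\tfrac12P_{-1}G,\quad \mathcal VG=\tfrac12P_1G .
\]
From these relations,
\begin{gather*}
4\mathcal CG=-(J+6)G,\qquad \mathcal CJ=2J-9-P_2P_{-2},\\
\mathcal UJ=P_1P_{-2}-3P_{-1},\qquad \mathcal VJ=3P_1-P_2P_{-1}.
\end{gather*}
Expressing the power sums through $E_1,E_2,E_3$ gives
\[
P_2P_{-2}=J^2+4J-2Z,\qquad P_1^2P_{-2}+P_2P_{-1}^2=2J^2-2Z .
\]
Substitute all of this into the product rule
\[
\mathcal C(JG)=J\,\mathcal CG+G\,\mathcal CJ+(\mathcal UJ)(\mathcal VG)+(\mathcal VJ)(\mathcal UG).
\]
Using (\ref{disc}), we obtain
\[
4\mathcal C(JG)=-(J^2+26J+36-4Z)G=-(\Theta+8J+63)G .
\]
Replacing $JG$ by $-(4\mathcal C+6)G$ on both sides gives $\Theta G=(16\mathcal C^2+56\mathcal C-15)G$, which is (\ref{casimir}).

The operator $\mathcal C$ commutes with the contour integrals and with multiplication by $f(y)$. On $h^{s+9/2}$, the operator $4\mathcal C$ acts as multiplication by $1-4(s+4)^2$. Equations (\ref{cut})--(\ref{casimir}) therefore give
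\[
\E\,Lf(Y)=\frac{16\,(s+4)^2\big((s+4)^2-4\big)}{3072}\,\E f(Y),
\]
which is (\ref{eigen}). Applying (\ref{eigen}) to $Kf$, we conclude that $\E f(TY)=\Lambda(s)\,\E f(Y)$.

Take for $f$ the symmetrization of $(by)^s$. It belongs to $\mathcal P_s$ because $b$ sums to zero. Both $Y$ and $TY$ have exchangeable coordinates, so
\[
\E(bTY)^s=\E R^s\;\E(bY)^s\qquad(s=0,1,2,\ldots).
\]
All these variables are bounded, and so their moments determine their laws. This proves (\ref{factor}) for $n=1$. The general case follows by induction, after conditioning on the zero-sum vector $bT_n\cdots T_2$.

It remains to deduce the statements about $\delta_n$. Let $W$ have independent, identically distributed coordinates with a bounded density of bounded support. Then the variables $bW/\|b\|$, for $b\ne0$, have uniformly bounded supports and densities. Hence, uniformly in $b$,
\begin{equation}\label{proj}
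\E|bW|^s\asymp\|b\|^s\quad(s>-1),\qquad \E\big(\ln|bW|-\ln\|b\|\big)^4=O(1).
\end{equation}
This applies to $W=Y$. It also applies to $W=T_1e_k$, whose coordinates are independent with density $2(1-x)$.

Put $b_n=(e_i-e_j)^{\mathsf T}T_n\cdots T_2$. For the left product, $\delta_n=|b_nT_1e_k|$. By (\ref{factor}), $b_nY$ has the law of $R_2\cdots R_n(Y_i-Y_j)$, and in particular $b_n\ne0$ almost surely. Conditioning on $b_n$ and using (\ref{proj}) proves (\ref{Lambda}). It also shows that $\ln\delta_n-\ln|b_nY|$ has bounded fourth moment. Finally,
\[
\E\ln R=-\left(\tfrac12+\tfrac14+\tfrac14+\tfrac16\right)=-\tfrac76,\qquad
\operatorname{Var}\ln R=\tfrac14+\tfrac1{16}+\tfrac1{16}+\tfrac1{36}=\tfrac{29}{72}.
\]
The Gaussian limit follows from the ordinary central limit theorem. Equation (\ref{rate}) follows from the fourth moment bound and the Borel--Cantelli lemma, as before. The right product has the same law for each $n$, so Proposition 3 is proved.

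Some values illustrate the results. For $D=3$, the symmetry $N\leftrightarrow D-N$ gives $\ell_1=\ell_2$ in Proposition 2, and so
\[
\lambda_3=\frac\pi{\sqrt3}\left[\left(\frac{2\cos(\pi/18)}{\sqrt3}\right)^3-1\right]\approx0.853 .
\]
For $D=4$, equation (\ref{lambdaD}) gives $\lambda_4\approx0.593$. Thus $D\lambda_D$ is about $3.14$, $2.56$ and $2.37$ for $D=2,3,4$, to be compared with the limit (\ref{limit}). In Proposition 3, the values $\Lambda(2)=1/6$ and $\Lambda(4)=1/20$ agree with a direct calculation from the moments of a uniform row, since $\mathcal P_2$ and $\mathcal P_4$ are one-dimensional. The mean difference $\E\delta_n$, which is the observable plotted in Ref.~\cite{wang} for a different row distribution, decays like $(64/175)^n$. Its exponent $\ln(175/64)\approx1.006$ is smaller than the almost sure rate $7/6$.

To summarize, the convergence rate is given by the finite formula (\ref{lambda}) for every balanced Dirichlet matrix of total weight one. This class contains, in each dimension, an ensemble with independent rows and positive, identically distributed entries. The uniform $3\times3$ ensemble has an exact factorization after any number of steps, which determines its moment exponents of all orders $s>-1$ and its Gaussian fluctuations. The growth of $\lambda$ with $D$ seen in the simulations of Ref.~\cite{wang} depends on the ensemble: the rate tends to zero in Proposition 2, and for uniform matrices it falls from $3/2$ to $7/6$ between $D=2$ and $D=3$. The methods used here do not give $\lambda$ for a general total weight $\sigma\ne1$. In particular, its exact value for the uniform ensemble with $D\ge4$ remains open.

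\end{document}
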